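# Rate-Optimal Experiments for Spatial Equilibria without Decaying Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study experiments for the global average treatment effect when interference need not weaken with distance. Outcomes instead maximize a sum of local payoffs, as in a matching market or a potential game, and interactions may be strong. We characterize, up to a factor of three, the potential outcomes that such a model can generate given a bound on how the average outcome responds to a uniform subsidy. The class strictly contains the spatial model of Leung (2022). We then determine the minimax risk over all designs and all estimators, up to a universal constant, on every weighted planar network. Cluster randomization attains it, with clusters that solve an explicit partitioning problem. When the response has bounded slope, this problem is a form of modularity maximization, and the rate on a grid is $n^{-1/6}$. On general networks, low-conductance clusters are necessary and sufficient for consistent estimation. Finally, randomizing a subsidy along with the treatment removes the need for any response bound. It yields the optimal rate $n^{-1/4}$ for a price-averaged effect, and a finite-sample confidence interval for the global effect whose length adapts to the unknown response with no logarithmic loss.

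## 1. Introduction

An experiment assigns a binary treatment to each of $n$ units. Under the assignment $\mathbf d\in\{0,1\}^n$, unit $i$ has outcome $Y_i(\mathbf d)\in[0,1]$, which may depend on every coordinate of $\mathbf d$. A decision maker considering universal adoption wants the *global average treatment effect*

$$\theta_n=\frac1n\sum_{i=1}^n\big(Y_i(\mathbf 1)-Y_i(\mathbf 0)\big).$$

No assignment reveals both terms, so some assumption must connect them to the data. For units in space, the standard one is due to Leung [20]: treatments farther than $s$ from a unit move its outcome by at most $\psi(s)$, where $\psi$ decays. The number of clusters, the rate of convergence and the validity of confidence intervals all depend on $\psi$.

This assumption is hard to defend in some of the applications that motivate it. Decay has been derived from primitives when interactions are weak, as in stable autoregressions or subcritical contagion [19, 20]. In a rideshare market, however, one extra request can shift a chain of matches across a city. In a coordination game, a local change can tip an entire region. Moreover, an experiment that assigns only treatments cannot certify that distant interference is small (Proposition 2).

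We replace decay with a feature common to models of these applications, namely that outcomes maximize a sum of local payoffs. The payoffs are unknown, heterogeneous and possibly nonconvex. We then (1) characterize the interference that such a model can produce, (2) solve the design problem over all designs and estimators, and (3) construct confidence intervals that need no assumption on how far interference travels.

For (1), the relevant primitive is the response of the population's average outcome to a small uniform subsidy, that is, an aggregate demand curve. A bound on this response limits the bias of any clustering to a function $\beta(\epsilon)$ of the per capita weight $\epsilon$ of the links between clusters. Theorem 1 shows that, up to a factor of three, the model implies nothing else. In particular, it allows one unit's treatment to reverse every outcome in the population.

For (2), let $H$ be the sum of the squared population shares of the clusters. On every planar network, whatever its weights,

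$$\text{minimax mean-squared error}\ \asymp\ \min_{\text{clusterings}}\big\{\beta(\epsilon)^2+H\big\}, \tag{1}$$

with universal constants (Theorems 2 and 3). The formula also holds for every minimally separated configuration of points in the plane with a fixed interaction radius. It determines both the number and the shapes of near-optimal clusters. On other networks it holds up to a logarithmic factor, which suffices to show that the low-conductance clusters emphasized in [20] are necessary in this model.

For (3), we let the experimenter randomize a subsidy across clusters. Up to a known boundary term, subsidized clusters overstate the outcome under universal adoption and taxed clusters understate it. The experiment therefore brackets its own interference bias (Theorem 6). Random subsidies also average out much of that bias (Theorem 5).

### 1.1. Related Literature

Ugander et al. [27] introduce graph cluster randomization. Leung [20] optimizes over square clusters for a Horvitz-Thompson estimator under decay faster than $s^{-2}$, and [21] allows more general clusters and estimands. Faridani and Niehaus [12] allow any polynomial decay and obtain the minimax rate over designs and linear estimators. Faridani and Leung [11] study the related problem of placing treatments in space. All of the spatial results require decay, and they give rates rather than a risk formula for each configuration.

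Under exact neighborhood interference, Kandiros et al. [14] bound the minimax risk over all designs and estimators, and Karwa and Airoldi [17] obtain matching bounds on graphs of restricted growth. Viviano et al. [28] choose clusters by trading cut edges against cluster sizes, for a fixed estimator and local spillovers. Their criterion is the closest antecedent of (1).

Wager and Xu [29], Munro et al. [23] and Bright et al. [6] use equilibrium structure in experiments, and the first two randomize small price perturbations. They study mean-field or fluid limits in which interference passes through a few prices or aggregates. Our model has no such summary.

Several of our tools come from other fields. Combining convexity in an external field with a boundary estimate is classical in statistical mechanics; see Aizenman and Wehr [2] and Dario et al. [8]. The concentration argument for Theorem 5 is in the style of Ghirlanda and Guerra [13], and the converse in Theorem 1 is in the spirit of Afriat [1]. Our lower bound uses the decomposition theorem of Klein et al. [18] as it is used for multicut and correlation clustering [9, 25]. For general networks it uses a variant of expander decomposition [15]. That monotonicity permits honest adaptive intervals is known from shape-constrained regression [7].

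### 1.2. Outline

Section 2 presents the model and characterizes it. Section 3 gives the minimax results, Section 4 constructs the confidence interval, and Section 5 concludes. The longer proofs are in Appendix A.

## 2. Setup

The analyst knows a *network*: a symmetric matrix of weights $J_{ij}\ge0$ with zero diagonal. Its edges are the pairs with $J_{ij}>0$. For any matrix $A$, write $A(S,S')=\sum_{i\in S}\sum_{j\in S'}A_{ij}$. For a partition $\mathcal P$ of the units into clusters, define

$$\epsilon(\mathcal P)=\frac1{2n}\sum_{C\in\mathcal P}J(C,C^c),\qquad H(\mathcal P)=\sum_{C\in\mathcal P}\Big(\frac{|C|}{n}\Big)^2 .$$

Thus $n\epsilon$ is the total weight of the edges between clusters, and $2\epsilon$ is the size-weighted average of the *conductances* $J(C,C^c)/|C|$. With $m$ equal clusters, $H=1/m$. We drop the argument $\mathcal P$ when it is clear.

### 2.1. Equilibrium Interference

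Unit $i$ takes an action $x_i$ in an arbitrary set and has outcome $y_i(x_i,d_i)\in[0,1]$. It may receive a subsidy $h_i\in\mathbb R$ per unit of outcome. Let

$$W(\mathbf x;\mathbf d,\mathbf h)=\sum_i\big(u_i(x_i,d_i)+h_i\,y_i(x_i,d_i)\big)+\sum_{i<j}v_{ij}(x_i,x_j,d_i,d_j).$$

**Assumption 1 (Equilibrium).** Each $u_i$ is real-valued, and each $v_{ij}$ takes values in $[-J_{ij},0]$. For every $(\mathbf d,\mathbf h)$, the realized actions $\mathbf x(\mathbf d,\mathbf h)$ maximize $W(\cdot\,;\mathbf d,\mathbf h)$, with ties broken in any measurable way.

We call these primitives an *economy*. Its potential outcomes are $Y_i(\mathbf d,\mathbf h)=y_i(x_i(\mathbf d,\mathbf h),d_i)$ and $Y_i(\mathbf d)=Y_i(\mathbf d,\mathbf 0)$. They are nonrandom. The analyst observes outcomes and knows nothing about the action sets or payoffs beyond $J$. The sign of $v_{ij}$ is a normalization, since adding a constant changes nothing. Two examples follow.

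*Matching markets.* Riders and drivers are linked if they are within pickup range. Each names one neighbor or nobody, and $u_i<\bar J$ is the value of the named partner, or zero for nobody. Let $v_{ij}=-\bar J$ if exactly one of $i,j$ names the other, and $v_{ij}=0$ otherwise. Withdrawing an unreciprocated offer raises $W$, so the maximizers at $\mathbf h=\mathbf 0$ are the efficient matchings. The outcome can be an indicator for being matched.

*Potential games.* Here $W$ is the potential of a game with pairwise interactions [22]. These may be complements, substitutes or a mixture. Potential maximizers are the equilibria selected by logit dynamics as noise vanishes [4].

For $a\in\{0,1\}$, define

$$F(\mathbf d,\mathbf h)=\frac1n\max_{\mathbf x}W(\mathbf x;\mathbf d,\mathbf h),\qquad F_a(t)=F(a\mathbf 1,t\mathbf 1),\qquad M_a(t)=\frac1n\sum_iY_i(a\mathbf 1,t\mathbf 1).$$

Then $\theta_n=M_1(0)-M_0(0)$. The function $F_a$ is convex with subgradient $M_a(t)$, so the response curve $M_a$ is nondecreasing. Consequently

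$$G_a(t)=F_a(t)-F_a(0)-tM_a(0)=\int_0^t\big(M_a(s)-M_a(0)\big)\,ds$$

is convex and nonnegative. Fix $g:(0,\infty)\to[0,\infty]$ with $g(t)/t\to0$ as $t\to0$ and $g(t)/t\to\infty$ as $t\to\infty$.

**Assumption 2 (Aggregate Response).** $G_a(t)\le g(|t|)$ for all $t\ne0$ and $a\in\{0,1\}$.

The leading case is a *bounded slope*, $|M_a(t)-M_a(0)|\le\chi|t|$, which gives $g(t)=\chi t^2/2$. Roughly, neither uniform policy leaves the economy at an aggregate tipping point. The assumption concerns two scalar curves and does not mention distance or mixed assignments. Sections 3.3 and 4 dispense with it.

Define

$$\beta(\epsilon)=\inf_{t>0}\frac{g(t)+\epsilon}{t}.$$

This function is concave, continuous, strictly increasing and unbounded, with $\beta(0)=0$. With a bounded slope, $\beta(\epsilon)=\sqrt{2\chi\epsilon}$.

All of our upper bounds rest on the next lemma. It takes each cluster's actions from a different counterfactual and shows that the spliced profile is nearly optimal.

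**Lemma 1 (Splicing).** *Suppose Assumption 1 holds. Fix $\mathcal P$, $a\in\{0,1\}$ and $t\in\mathbb R$. For each $C\in\mathcal P$, let $(\mathbf d^C,\mathbf h^C)$ satisfy $d_i^C=a$ and $h_i^C=t$ for all $i\in C$. Let $\tilde M=n^{-1}\sum_C\sum_{i\in C}Y_i(\mathbf d^C,\mathbf h^C)$. Then*

$$F_a(s)\ge F_a(t)+(s-t)\tilde M-3\epsilon(\mathcal P)\quad\text{for all }s\in\mathbb R. \tag{2}$$

*Proof.* Let $W_C$ be the sum of the terms of $W(\cdot\,;a\mathbf 1,t\mathbf 1)$ that involve only units in $C$. Let $\mathbf x^*=\mathbf x(a\mathbf 1,t\mathbf 1)$, and let $\tilde{\mathbf x}$ agree with $\mathbf x(\mathbf d^C,\mathbf h^C)$ on each $C$.

At $(\mathbf d^C,\mathbf h^C)$, switching the actions in $C$ to those of $\mathbf x^*$ cannot raise the objective. The switch changes the terms linking $C$ to $C^c$ by at most $J(C,C^c)$. Hence $W_C(\tilde{\mathbf x})\ge W_C(\mathbf x^*)-J(C,C^c)$, and

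$$W(\tilde{\mathbf x};a\mathbf 1,t\mathbf 1)\ge\sum_CW_C(\tilde{\mathbf x})-n\epsilon\ge\sum_CW_C(\mathbf x^*)-3n\epsilon\ge nF_a(t)-3n\epsilon .$$

Finally, $nF_a(s)\ge W(\tilde{\mathbf x};a\mathbf 1,s\mathbf 1)=W(\tilde{\mathbf x};a\mathbf 1,t\mathbf 1)+n(s-t)\tilde M$. ∎

For potential outcomes $Y$, measure the interference across the clusters of $\mathcal P$ by

$$B_Y(\mathcal P)=\max\Big|\frac1n\sum_{C\in\mathcal P}\sum_{i\in C}\big(Y_i(\mathbf d^C)-Y_i(a\mathbf 1)\big)\Big|.$$

The maximum is over $a\in\{0,1\}$ and all families $(\mathbf d^C)_{C\in\mathcal P}$ such that $\mathbf d^C$ equals $a$ on $C$.

**Theorem 1.**

*(a) Under Assumptions 1 and 2, $B_Y(\mathcal P)\le3\beta(\epsilon(\mathcal P))$ for every $\mathcal P$.*

*(b) Every $Y:\{0,1\}^n\to[0,1]^n$ is generated by an economy satisfying Assumption 1. If $B_Y(\mathcal P)\le\beta(\epsilon(\mathcal P))$ for every $\mathcal P$, then this economy also satisfies Assumption 2.*

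*Proof.* (a) Taking $t=0$ in (2) gives $s(\tilde M-M_a(0))\le g(|s|)+3\epsilon$ for all $s\neq0$. Therefore $|\tilde M-M_a(0)|\le\beta(3\epsilon)\le3\beta(\epsilon)$.

(b) Let each action $x_i\in\{0,1\}^n$ be a conjecture about the whole assignment. Let $\mathbf z_i$ be $x_i$ with its $i$th coordinate overwritten by $d_i$. Set

$$y_i=Y_i(\mathbf z_i),\qquad u_i=0,\qquad v_{ij}=-J_{ij}\,\mathbb 1\{\mathbf z_i\ne\mathbf z_j\}.$$

Given any action profile, group the units by the value of $\mathbf z_i$. This gives a partition $\mathcal P$ in which each cluster $C$ has a common conjecture $\mathbf d^C$ agreeing with $\mathbf d$ on $C$. The objective is

$$W(\mathbf x;\mathbf d,\mathbf h)=\sum_C\sum_{i\in C}h_iY_i(\mathbf d^C)-n\epsilon(\mathcal P). \tag{3}$$

Select the truthful profile $x_i\equiv\mathbf d$ whenever it is a maximizer. It is one at $\mathbf h=\mathbf 0$, so the economy generates $Y$. If the condition on $B_Y$ holds, then (3) and the definition of $\beta$ give $G_a(t)\le\max_{\mathcal P}\{|t|\beta(\epsilon(\mathcal P))-\epsilon(\mathcal P)\}\le g(|t|)$. ∎

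For experiments that assign only treatments, the two assumptions thus amount to a family of inequalities in cluster conductance, and the economy need not be taken literally. This lets us compare them with spatial decay.

**Proposition 1.** *Suppose units in $\mathbb R^2$ satisfy Assumptions 1–3 of [20], with outcomes rescaled to $[0,1]$. That is, units are minimally separated, and treatments outside the sup-norm ball of radius $s$ around $i$ change $Y_i$ by at most $\psi(s)$, where $\psi$ is finite and nonincreasing with $\sum_{s\ge1}s\psi(s)<\infty$. Let $J_{ij}=1$ if the Voronoi cells of $i$ and $j$ share a side, and $J_{ij}=0$ otherwise. Then $Y$ is generated by an economy satisfying our Assumptions 1 and 2 with $g(t)=\chi t^2/2$, where $\chi$ does not depend on $n$.*

*Proof.* By separation and summability, $\max_j\sum_{i\ne j}\psi(\|i-j\|/2)$ is bounded by a constant $\chi$, where $\|\cdot\|$ is the Euclidean norm. Fix $\mathcal P$ with at least two clusters, since otherwise $B_Y=0$.

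For $i\in C$, let $j$ be a nearest unit outside $C$. Then $|Y_i(\mathbf d^C)-Y_i(a\mathbf 1)|\le\psi(\|i-j\|/2)$. Since $i$ lies outside the Voronoi cell of $j$, some neighbor of $j$ is strictly closer to $i$ than $j$ is, and so belongs to $C$. Thus $j$ is one of at most $2n\epsilon$ endpoints of edges between clusters. Summing gives $B_Y\le\min\{1,2\chi\epsilon\}\le\sqrt{2\chi\epsilon}$, and Theorem 1(b) applies. ∎

**Remark 1 (No decay).** The inclusion is strict. Take a square grid with even side length and unit weights between nearest neighbors, color it as a checkerboard, and fix a unit $j$. Let $Y_i(\mathbf d)=d_j$ on black sites and $Y_i(\mathbf d)=1-d_j$ on white sites. One treatment then reverses every outcome. If we tile the grid with dominoes, only those split between clusters contribute to $B_Y$. Hence $B_Y\le\min\{1,2\epsilon\}\le\sqrt{2\epsilon}$, and our assumptions hold with $\chi=1$.

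### 2.2. Design and Estimator

A *design* is any distribution for the assignment $\mathbf D$, together with subsidies if they are used. An *estimator* is any function, possibly randomized, of the assignment and the observed outcomes $Y_1,\dots,Y_n$. Both may depend on $J$ and $g$.

The *cluster design* on $\mathcal P$ treats each cluster independently with probability $1/2$ and uses no subsidies. We pair it with

$$\hat\theta=\frac2n\sum_{i=1}^n(2D_i-1)Y_i . \tag{4}$$

Unlike the estimators in [20, 21], this one keeps the units near cluster boundaries.

## 3. Rate-Optimal Designs

We write $\lesssim$ for inequality up to a constant factor and $\asymp$ when it holds in both directions. The quantity in (1) is

$$\Phi=\min_{\mathcal P}\big\{\beta(\epsilon(\mathcal P))^2+H(\mathcal P)\big\}\in[1/n,1].$$

### 3.1. Rate of Convergence

**Theorem 2.** *Under Assumptions 1 and 2 and the cluster design on $\mathcal P$,*

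$$\mathbf E\big[(\hat\theta-\theta_n)^2\big]^{1/2}\le12\beta(\epsilon)+2\sqrt H .$$

*Proof.* Let $\tilde\theta$ be (4) with $Y_i(D_i\mathbf 1)$ in place of $Y_i$. For each $a$, take $\mathbf d^C=\mathbf D$ if $C$ is assigned to $a$, and $\mathbf d^C=a\mathbf 1$ otherwise. This shows that $|\hat\theta-\tilde\theta|\le4B_Y(\mathcal P)\le12\beta(\epsilon)$ for every $\mathbf D$ that is constant on clusters. Also,

$$\tilde\theta-\theta_n=\frac1n\sum_i(2D_i-1)\big(Y_i(\mathbf 1)+Y_i(\mathbf 0)\big), \tag{5}$$

which has mean zero and variance at most $4H$. ∎

The next result shows that, in the plane, no other design or estimator improves on the best cluster design by more than a constant factor.

**Theorem 3.** *For every design without subsidies and every estimator $\check\theta$, there is an economy satisfying Assumptions 1 and 2 under which*

$$\mathbf P\Big(|\check\theta-\theta_n|\ge\frac{\sqrt\Phi}{140L}\Big)\ge\frac15 .$$

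*Here $L\ge1$ can be chosen as follows.*

*(a) If the network has no $K_q$ minor, $L$ depends only on $q$. In particular, $L$ is a universal constant for planar networks.*

*(b) If the units are points of $\mathbb R^2$ at mutual distances at least $\rho_0$ and $J_{ij}=\bar J\,\mathbb 1\{0<\|i-j\|\le\rho_1\}$, then $L$ depends only on $\rho_1/\rho_0$.*

*(c) For any network, $L=2\lceil\log_2(4/\Phi)\rceil$.*

*Proof.* See Appendix A. ∎

The proof is a duality argument. If no good partition exists, many pairs of units can be connected simultaneously without overloading any cut of the network. We place a small spillover on each such pair, which Theorem 1(b) permits. We then choose correlated baseline outcomes that mask these spillovers under every assignment at once.

Let $\mathcal R$ be the infimum, over designs without subsidies and over estimators, of the worst-case mean-squared error under Assumptions 1 and 2.

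**Corollary 1.** *We have $10^{-5}L^{-2}\Phi\le\mathcal R\le148\,\Phi$. For fixed $g$ and any sequence of networks, uniformly consistent estimation of $\theta_n$ is possible if and only if there are partitions with $\epsilon\to0$ and $\max_C|C|/n\to0$.*

*Proof.* The bounds follow from Theorems 2 and 3. By case (c), uniform consistency is equivalent to $\Phi\to0$. It remains to note that $(\max_C|C|/n)^2\le H\le\max_C|C|/n$. ∎

**Remark 2 (Role of planarity).** Formula (1) fails for some networks. Take the hypercube $\{0,1\}^q$ with edge weights $1/q$ and $g(t)=t^2/2$. A set $C$ has at least $|C|\log_2(n/|C|)$ boundary edges. Jensen's inequality then gives $2\epsilon\ge q^{-1}\log_2(1/H)$, so $\Phi\gtrsim q^{-1}\log q$.

Now treat one of the $2q$ coordinate half-cubes, chosen uniformly. The two halves have $\epsilon=1/(2q)$, and (5) has mean square at most $4/q$ by Bessel's inequality. The proof of Theorem 2 therefore gives $\mathcal R\lesssim1/q$.

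### 3.2. Design Examples

Suppose that units are minimally separated in a square with side of order $\sqrt n$, as in [20], and that the weights are bounded and vanish beyond a fixed distance. Then $m\le n$ equal squares have $\epsilon\lesssim\sqrt{m/n}$ and $H\asymp1/m$.

On the grid with unit weights, no partition has a better trade-off. Any set with $|C|\le n/2$ has $J(C,C^c)\ge\sqrt{|C|}$ [5]. By Jensen's inequality, every partition with $H\le1/4$ therefore has

$$\epsilon\ge\tfrac12(nH)^{-1/2}. \tag{6}$$

The rates below are thus attained for all such configurations, and they are minimax on the grid.

*Bounded slope.* With $g(t)=\chi t^2/2$, the optimal number of clusters is $m\asymp n^{1/3}$ and the rate is $n^{-1/6}$. This equals the rate that [12] obtains from decay of order $s^{-1/2}$, although no decay is assumed here.

*Near a tipping point.* Suppose the response is only Hölder continuous, so that $g(t)\asymp t^{1+\kappa}$ for some $\kappa>0$. Then $\beta(\epsilon)\asymp\epsilon^{\kappa/(1+\kappa)}$, the optimal choice is $m\asymp n^{\kappa/(2\kappa+1)}$, and the rate is $n^{-\kappa/(4\kappa+2)}$.

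*Locally flat response.* If $g=0$ on $(0,\tau]$ and $g=\infty$ beyond, then $\beta(\epsilon)=\epsilon/\tau$. The criterion $(\epsilon/\tau)^2+H$ has the form proposed in [28]. The optimal choice is $m\asymp n^{1/2}$, and the rate is $n^{-1/4}$.

### 3.3. Removing the Response Bound

A monotone curve with values in $[0,1]$ cannot be steep in many places. A common shock to prices or demand therefore does the work of Assumption 2.

**Theorem 4.** *Suppose Assumption 1 holds. Let all units face a common unobserved shock $\omega$, so that potential outcomes are $Y_i(\mathbf d,\omega\mathbf 1)$ and the estimand is $\theta_n=M_1(\omega)-M_0(\omega)$. Suppose $\omega$ is independent of $\mathbf D$ and has density at most $\bar f$. Under the cluster design on $\mathcal P$,*

$$\mathbf E\big[(\hat\theta-\theta_n)^2\big]^{1/2}\le14\sqrt{\bar f\epsilon}+2\sqrt H .$$

*Proof.* See Appendix A. ∎

In the setting of Section 3.2, the rate $n^{-1/6}$ thus holds for every economy that faces such a shock.

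The experimenter can also supply the price variation. Fix $\tau>0$ and consider the global effect averaged over a range of prices,

$$\theta_n^\tau=\frac1{2\tau}\int_{-\tau}^{\tau}\big(M_1(t)-M_0(t)\big)\,dt .$$

This is a natural target when the policy will operate under uncertain demand. Add to the cluster design an independent subsidy $T_C$ for each cluster, uniform on $[-\tau,\tau]$, and keep the estimator (4). Let $\epsilon_C=J(C,C^c)/n$ and

$$\phi=\max\Big\{\sum_C\epsilon_C,\ \Big(H^{-1}\sum_C\epsilon_C^2\Big)^{1/2}\Big\},$$

which is at most the largest conductance of a cluster.

**Theorem 5.**

*(a) Under Assumption 1 alone, this design gives*

$$\mathbf E\big[(\hat\theta-\theta_n^\tau)^2\big]^{1/2}\le11\phi/\tau+6\sqrt H .$$

*(b) The lower bound of Theorem 3 holds for $\theta_n^\tau$, with $\beta(\epsilon)=\epsilon/\tau$, for every estimator and every design that assigns arbitrary unit-level subsidies in $[-\tau,\tau]$.*

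*Proof.* See Appendix A. ∎

The squares of Section 3.2 have $\phi\lesssim\sqrt{m/n}$. For fixed $\tau$, the choice $m\asymp n^{1/2}$ gives the rate $n^{-1/4}$, which is minimax on the grid by (6). The boundary term is now linear in conductance, whereas in Theorem 4 it is a square root.

### 3.4. Practical Recommendations

Given a guess $\chi$ for the slope of the aggregate response, we recommend choosing clusters to minimize

$$2\chi\,\epsilon(\mathcal P)+H(\mathcal P). \tag{7}$$

This is the constant Potts criterion for community detection [26]. If every unit has weighted degree $1/\chi$, it is exactly one minus the modularity of Newman and Girvan [24]. Modularity-based clusters are already used in large online experiments [16], and our results give them a minimax justification and a resolution parameter. On planar networks, solving and rounding the linear program in Lemma A.1 minimizes (7) within a constant factor.

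## 4. Inference

If $\beta(\epsilon)=o(\sqrt H)$, the proof of Theorem 2 shows that $\hat\theta-\theta_n$ equals the sum of independent cluster terms in (5) up to $o(\sqrt H)$. Using this approximation requires trusting $g$, just as existing intervals require trusting $\psi$. Treatments alone offer no way around this, by an argument like that of Basse and Airoldi [3].

**Proposition 2.** *Consider any design without subsidies and any interval that covers $\theta_n$ with probability at least $1-\alpha$ for every economy satisfying Assumption 1. When all potential outcomes equal $1/2$, its expected length is at least $1/4-\alpha$.*

*Proof.* By symmetry, suppose $\mathbf P(\mathbf D=\mathbf 1)\le1/2$. Change every $Y_i(\mathbf 1)$ to one, so that $\theta_n=1/2$. Both sets of outcomes come from economies by Theorem 1(b), and they give the same data when $\mathbf D\ne\mathbf 1$. Under the constant outcomes, the interval therefore contains both $0$ and $1/2$ with probability at least $1/2-2\alpha$. ∎

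### 4.1. Confidence Interval

Small subsidies overturn this conclusion. Fix a partition $\mathcal P$, a positive number $\bar\epsilon\ge\epsilon(\mathcal P)$ and $\alpha\in(0,1)$. For $k=0,1,2,\dots$, let

$$\eta_k=4^k\sqrt{32H\log(8/\alpha)},\qquad t_k=3\bar\epsilon/\eta_k,\qquad p_k=2^{-k}/8 .$$

Each cluster independently draws the label $(a,\sigma,k)$ with probability $p_k$, where $a\in\{0,1\}$ and $\sigma\in\{-1,1\}$. It then receives treatment $a$ and subsidy $\sigma t_k$. Let $\hat M_{a,\sigma,k}$ be the sum of the outcomes in clusters with that label, divided by $np_k$. Define

$$\overline\mu_a=\min_k\big(\hat M_{a,1,k}+2\eta_k\big),\qquad\underline\mu_a=\max_k\big(\hat M_{a,-1,k}-2\eta_k\big),$$

and let $\mathcal I=[\underline\mu_1-\overline\mu_0,\ \overline\mu_1-\underline\mu_0]$, which is empty if the endpoints cross.

**Theorem 6.** *Under Assumption 1, $\mathbf P(\theta_n\in\mathcal I)\ge1-\alpha$ for every $n$, every network and every economy. Furthermore, for every $g$ such that the economy satisfies Assumption 2,*

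$$\mathbf E[\operatorname{length}(\mathcal I)]\le392\,\beta(\bar\epsilon)+16\,\eta_0 .$$

*Proof.* See Appendix A. ∎

The procedure does not use $g$. For fixed $\alpha$ and $\bar\epsilon=\epsilon>0$, its length nevertheless has the order of the error bound in Theorem 2, simultaneously for every $g$ that happens to be valid. A poor guess of $\chi$ in (7) lengthens the interval but cannot invalidate it.

For example, take $m\asymp n^{1/3}$ squares in the setting of Section 3.2. The subsidies are $O(n^{-1/6})$, coverage holds even at a tipping point, and the expected length is $O(n^{-1/6})$ whenever the slope is bounded.

### 4.2. Proof Sketch

By Lemma 1, clusters that receive treatment $a$ and subsidy $t>0$ understate $M_a(0)$ on average by at most $3\epsilon/t$, whatever happens around them. This allowance is known, which gives coverage. They may overstate $M_a(0)$ by an amount that depends on the response curve, but this only lengthens the interval.

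The design tries all subsidy levels at once. Small subsidies carry large allowances, so their means can be estimated coarsely from few clusters. The shares $p_k$ can therefore decrease geometrically, which is why adaptation costs no logarithm.

## 5. Conclusion

Global treatment effects can be learned without any decay of interference, provided that outcomes maximize a sum of local payoffs. The difficulty is then governed by the conductance of the available clusters and by the aggregate response to a subsidy. In the plane, these two quantities determine the minimax risk up to a constant. A subsidy arm lets the experiment account for the second by itself.

The results have limits. The rates are slower than those in [20], as they must be in this larger model. Corollary 1 settles the role of low conductance for our model, but it does not answer the question in [20] about networks under a decay assumption. The subsidy designs take Assumption 1 literally, which excludes games without a potential and equilibria that are only locally optimal. The confidence interval also needs an upper bound on $J$ in the units of the subsidy.

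Our constants are crude, and we have not studied small-sample performance. We leave open the exact order of the minimax risk on general networks, and the best rate for $\theta_n$ itself when large subsidies are allowed.

## Appendix A. Proofs

We use the following theorem of Klein, Plotkin and Rao [18]; see also [10].

> For each $q$ there is $\alpha_q<\infty$ with the following property. Take any graph with no $K_q$ minor, any edge lengths $\ell_e\ge0$ and any $\Delta>0$. There is a random partition of the vertices such that any two vertices in the same part are at shortest-path distance at most $\Delta$ in the graph, and each edge $e$ joins different parts with probability at most $\alpha_q\ell_e/\Delta$.

For $\lambda>0$, let $\Gamma(\lambda)=\min_{\mathcal P}\{\lambda\epsilon(\mathcal P)+H(\mathcal P)\}$, which is at most one. Call a symmetric matrix $A\in[0,1]^{n\times n}$ *$\lambda$-feasible* if

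$$A(S,S^c)\le\lambda n\,J(S,S^c)\quad\text{for every set of units }S. \tag{A.1}$$

Let $\Psi(\lambda)$ be the maximum of $\bar A=n^{-2}\sum_{i,j}A_{ij}$ over such matrices.

**Lemma A.1.** *In cases (a) and (b) of Theorem 3, $\Gamma(\lambda)\le L\Psi(\lambda)$ for a constant $L$ of the stated kind. For every network and every integer $k\ge1$, $\Gamma(\lambda)\le k\Psi(\lambda)+2^{-k}$.*

*Proof.* *Step 1: excluded minors.* Assign a flow $f_\pi\ge0$ to each simple path $\pi$ joining two distinct units. Maximize $\sum_\pi f_\pi$ subject to two constraints: the flow through each edge $e$ is at most $\lambda nJ_e$, and the flow $A_{ij}=A_{ji}$ between each pair of endpoints is at most one. Let $Z$ be the optimal value, and set $A_{ii}=1$. Every path from $S$ to $S^c$ uses an edge between them, so $A$ is $\lambda$-feasible. Hence $\Psi(\lambda)\ge(n+2Z)/n^2$.

By linear programming duality, there are edge lengths $\ell_e\ge0$ with

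$$Z=\lambda n\sum_eJ_e\ell_e+\sum_{i<j}\big(1-\operatorname{dist}_\ell(i,j)\big)_+ .$$

Apply the decomposition theorem with $\Delta=1/2$. The resulting partition satisfies

$$\mathbf E[\epsilon]\le\frac{2\alpha_q}{n}\sum_eJ_e\ell_e,\qquad n^2H\le n+4\sum_{i<j}\big(1-\operatorname{dist}_\ell(i,j)\big)_+ .$$

The second inequality holds because $n^2H$ counts the ordered pairs that share a cluster. Therefore $\Gamma(\lambda)\le\max\{\alpha_q,2\}(n+2Z)/n^2\le\max\{\alpha_q,2\}\Psi(\lambda)$.

*Step 2: points in the plane.* Let $J'$ keep only those edges $ij$ of $J$ for which the closed disc with diameter $ij$ contains no other unit. This is a subgraph of the Gabriel graph, so it is planar.

If an edge $ij$ is dropped, some other unit $k$ has $\|i-k\|^2+\|k-j\|^2\le\|i-j\|^2$. By induction on length, the endpoints of each edge of $J$ are joined by a walk in $J'$ whose squared step lengths sum to at most $\rho_1^2$. Such a walk has at most $(\rho_1/\rho_0)^2$ steps, each of length at most $\rho_1$. By separation, each edge of $J'$ lies on at most $b$ of these walks, where $b\ge1$ depends only on $\rho_1/\rho_0$.

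It follows that $\epsilon_J(\mathcal P)\le b\,\epsilon_{J'}(\mathcal P)$ for all $\mathcal P$, so $\Gamma_J\le b\,\Gamma_{J'}$. Also $\Psi_{J'}\le\Psi_J$, because $J'\le J$. Now apply Step 1 to $J'$.

*Step 3: general networks.* Let $\mu\ge\lambda$, and let $\mathcal P_\mu$ attain $\Gamma(\mu)$. Splitting a cluster $C$ along a set $S$ cannot lower the objective, so

$$2\,|C\cap S|\,|C\setminus S|\le\mu n\,J(C\cap S,C\setminus S).$$

Summing over $C$ shows that the matrix equal to $\lambda/\mu$ within clusters and zero elsewhere is $\lambda$-feasible. Hence $H(\mathcal P_\mu)\le\mu\Psi(\lambda)/\lambda$. Using $\mathcal P_{2\mu}$ as a candidate at $\mu$ gives

$$\Gamma(\mu)\le\tfrac12\Gamma(2\mu)+\tfrac12H(\mathcal P_{2\mu})\le\tfrac12\Gamma(2\mu)+\mu\Psi(\lambda)/\lambda .$$

Thus $\gamma_j=2^{-j}\Gamma(2^j\lambda)$ satisfies $\gamma_j\le\gamma_{j+1}+\Psi(\lambda)$. Since $\gamma_k\le2^{-k}$, the claim follows. ∎

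**Proof of Theorem 3.** *Step 1: spillover weights.* Let $\delta=\sqrt{\Phi/2}$, $\epsilon_*=\beta^{-1}(\delta)$ and $\lambda=\delta^2/\epsilon_*$. Every partition has $H\ge\delta^2$ or $\epsilon\ge\epsilon_*$, so $\Gamma(\lambda)\ge\delta^2$. Lemma A.1 gives $\Psi(\lambda)\ge\delta^2/L$, where in case (c) we take $k=\lceil\log_2(4/\Phi)\rceil$. Scaling down if necessary, fix a $\lambda$-feasible $A$ with $\bar A=\delta^2/L$.

Define

$$w_i=\frac1n\sum_jA_{ij},\qquad\nu_j=\frac{w_j}{n\bar A},\qquad V_{ij}=\frac{A_{ij}\,\mathbb 1\{w_j\ge w_i\}}{2\delta n},\qquad m_i=\sum_jV_{ij}.$$

Then $\sum_j\nu_j=1$. Indices $j$ with $w_j=0$ have $V_{ij}=0$ and are omitted from the sums below. Since $A_{ij}^2\le A_{ij}$, every $i$ with $w_i>0$ satisfies

$$\sum_j\frac{V_{ij}^2}{\nu_j}\le\frac{\bar A}{4\delta^2}\cdot\frac1{nw_i}\sum_jA_{ij}\le\frac14 . \tag{A.2}$$

The left side is zero if $w_i=0$. By Cauchy-Schwarz, $m_i\le1/2$. By the symmetry of $A$, the average $\bar m=n^{-1}\sum_im_i$ lies in $[\delta/(4L),\delta/(2L)]$.

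For any partition, this upper bound on $\bar m$ and (A.1) give

$$\frac1n\sum_CV(C,C^c)\le\min\Big\{\delta,\frac{\lambda\epsilon}{\delta}\Big\}=\delta\min\Big\{1,\frac{\epsilon}{\epsilon_*}\Big\}\le\beta(\epsilon), \tag{A.3}$$

where the last step uses that $\beta$ is concave and increasing.

*Step 2: two families of economies.* Let $\Lambda(z)$ be $1/2+z/6$ truncated to $[0,1]$. For $\xi\in\mathbb R^n$ and $b\in\{0,1\}$, set

$$Y_i^{b,\xi}(\mathbf d)=\Lambda\Big(\sum_j\frac{V_{ij}}{\sqrt{\nu_j}}\big(\xi_j+b\sqrt{\nu_j}\,d_j\big)\Big).$$

If $\mathbf d$ and $\mathbf d'$ agree on $C$, then

$$|Y_i^{b,\xi}(\mathbf d)-Y_i^{b,\xi}(\mathbf d')|\le\sum_{j\notin C}V_{ij}. \tag{A.4}$$

By (A.3) and Theorem 1(b), each $Y^{b,\xi}$ is generated by an economy satisfying Assumptions 1 and 2. Draw $\xi$ from the standard normal distribution, independently of the design, and let $\mathbf P_b$ be the resulting joint law.

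*Step 3: the data barely distinguish the families.* Under either law, the observed outcomes are the same function of the vector $(\xi_j+b\sqrt{\nu_j}D_j)_j$. Given the assignment, the two laws of this vector have Kullback-Leibler divergence $\frac12\sum_j\nu_jD_j\le\frac12$. By Pinsker's inequality, the laws of the data are within $1/2$ in total variation.

*Step 4: the estimands differ.* If $b=0$, then $\theta_n=0$. If $b=1$, let $\zeta_i=\sum_jV_{ij}\xi_j/\sqrt{\nu_j}$. The effect for unit $i$ is $\Lambda(\zeta_i+m_i)-\Lambda(\zeta_i)$. It lies in $[0,m_i/6]$, and it equals $m_i/6$ when $|\zeta_i|\le5/2$.

By (A.2) and Chebyshev's inequality, $|\zeta_i|>5/2$ has probability at most $1/25$. So $\bar m/6-\theta_n$ is nonnegative with mean at most $\bar m/150$. Markov's inequality gives $\mathbf P_1(\theta_n<\bar m/12)\le2/25$.

By Step 3, $\mathbf P_0(\check\theta\ge\bar m/24)+\mathbf P_1(\check\theta<\bar m/24)\ge1/2$. Hence

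$$\sum_{b=0}^1\mathbf P_b\big(|\check\theta-\theta_n|\ge\bar m/24\big)\ge\frac12-\frac2{25}>\frac25 .$$

Some $(b,\xi)$ therefore makes this error probability at least $1/5$. Finally, $\bar m/24\ge\delta/(96L)\ge\sqrt\Phi/(140L)$. ∎

**Proof of Theorem 4.** Fix $a$. For $y\in[0,1]$, let $\varphi_y(t)=F_a(t)-ty$, and define

$$I(t)=\big\{y\in[0,1]:\varphi_y(t)\le\varphi_y(s)+3\epsilon\text{ for all }s\big\}.$$

This is an interval containing $M_a(t)$. By Lemma 1, it contains every spliced average $\tilde M$ at subsidy $t$. Let $r_a(t)=\max_{y\in I(t)}|y-M_a(t)|$, so that

$$r_a(t)^2\le2\int_{I(t)}|y-M_a(t)|\,dy .$$

For fixed $y$, the set $\{t:y\in I(t)\}$ is an interval, possibly empty, on which the convex function $\varphi_y$ is within $3\epsilon$ of its infimum. The total variation of $\varphi_y$ on that interval is at most $6\epsilon$, and $\varphi_y'=M_a-y$ almost everywhere. Fubini's theorem gives

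$$\int_{\mathbb R}r_a(t)^2\,dt\le12\epsilon,$$

so $\mathbf E[r_a(\omega)^2]\le12\bar f\epsilon$.

Conditional on $\omega$, the argument for Theorem 2 gives $|\hat\theta-\tilde\theta|\le2r_0(\omega)+2r_1(\omega)$, and (5) has mean square at most $4H$. The result follows because $4\sqrt{12}<14$. ∎

**Proof of Theorem 5.** (a) *Step 1: the value is nearly additive.* Let $F_C(a,t)$ be $1/n$ times the supremum of the terms of $W$ internal to $C$, when $C$ has treatment $a$ and subsidy $t$. It is convex in $t$ with slopes in $[0,|C|/n]$. For $(\mathbf d,\mathbf h)$ constant on clusters, define

$$R(\mathbf d,\mathbf h)=F(\mathbf d,\mathbf h)-\sum_CF_C(d_C,h_C)\in[-\epsilon,0].$$

Let $F_{-C}$ be $1/n$ times the supremum of the terms that do not involve $C$. It does not depend on $(d_C,h_C)$, and $F-F_C\in[F_{-C}-\epsilon_C,F_{-C}]$. Changing $(d_C,h_C)$ therefore changes $R$ by at most $\epsilon_C$.

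*Step 2: a sandwich.* Fix $a$. Let $S_a=n^{-1}\sum_{i:D_i=a}Y_i$ and $\mu_a=(F_a(\tau)-F_a(-\tau))/(2\tau)$. Then $\hat\theta=2(S_1-S_0)$ and $\theta_n^\tau=\mu_1-\mu_0$.

Let $\mathbf T^s$ be the subsidy vector with $s$ added in every cluster assigned to $a$. For $s\ne0$, put

$$Q(s)=\frac{F(\mathbf D,\mathbf T^s)-F(\mathbf D,\mathbf T^0)}{s}=X(s)+\frac{R_s-R_0}{s},$$

where $R_s=R(\mathbf D,\mathbf T^s)$ and

$$X(s)=\sum_C\mathbb 1\{D_C=a\}\,\frac{F_C(a,T_C+s)-F_C(a,T_C)}{s}.$$

The realized actions remain available at $\mathbf T^s$, so $F(\mathbf D,\mathbf T^s)\ge F(\mathbf D,\mathbf T^0)+sS_a$. Hence $Q(-s)\le S_a\le Q(s)$ for $s>0$.

*Step 3: the additive part.* The summands of $X(s)$ are independent and lie in $[0,|C|/n]$, so its standard deviation is at most $\sqrt H/2$.

Let $f=\sum_CF_C(a,\cdot)$. Then $\mathbf E[X(s)]=\frac12\int_0^1\mathbf E[f'(T+us)]\,du$, where $T$ is uniform on $[-\tau,\tau]$ and $0\le f'\le1$. Shifting $T$ by at most $|s|$ changes its law by at most $|s|/(2\tau)$ in total variation. Also, $\mathbf E[f'(T)]=(f(\tau)-f(-\tau))/(2\tau)$ is within $\epsilon/(2\tau)$ of $\mu_a$, because $0\le f-F_a\le\epsilon$. Thus

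$$|\mathbf E[X(s)]-\mu_a/2|\le\frac{|s|+\epsilon}{4\tau}.$$

*Step 4: the remainder.* By Step 1 and the Efron-Stein inequality, $R_s$ and $R_0$ each have variance at most $\frac14\sum_C\epsilon_C^2\le\phi^2H/4$. The laws of $(D_C,T_C^s)$ and $(D_C,T_C^0)$ are within $|s|/(4\tau)$ in total variation. Replacing them one cluster at a time gives $|\mathbf E[R_s-R_0]|\le\phi|s|/(4\tau)$.

Take $|s|=\tau\sqrt H$ and use $\epsilon\le\phi/2$. Steps 3 and 4 give

$$\mathbf E\big[(Q(s)-\mu_a/2)^2\big]^{1/2}\le\frac34\sqrt H+\frac{11\phi}{8\tau}.$$

By the sandwich, $S_a-\mu_a/2$ satisfies twice this bound. Hence $\hat\theta-\theta_n^\tau$ satisfies eight times this bound.

(b) Run the proof of Theorem 3 with the locally flat $g$ of Section 3.2, so that $\epsilon_*=\delta\tau$. Consider the economy that Theorem 1(b) builds from $Y^{b,\xi}$, and let $\max_i|h_i|\le\tau$. By (3), (A.3) and (A.4), the objective at any profile exceeds that at the truthful profile by at most

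$$\tau\sum_CV(C,C^c)-n\epsilon\le\tau n\delta\,\frac{\epsilon}{\epsilon_*}-n\epsilon=0 .$$

The truthful profile is therefore selected, and $Y_i(\mathbf d,\mathbf h)=Y_i(\mathbf d)$. The subsidies have no effect on outcomes and $\theta_n^\tau=\theta_n$, so Steps 3 and 4 of that proof apply unchanged. ∎

**Proof of Theorem 6.** *Step 1: bounds on spliced averages.* In terms of $G_a$, inequality (2) reads

$$G_a(s)\ge G_a(t)+(s-t)\big(\tilde M-M_a(0)\big)-3\epsilon .$$

Taking $s=0$ and $s=2t$, and using $G_a\ge0$, gives

$$-3\bar\epsilon\le t\big(\tilde M-M_a(0)\big)\le G_a(2t)+3\bar\epsilon . \tag{A.5}$$

We treat $\sigma=1$ and $\overline\mu_a$. The case of $\sigma=-1$ and $\underline\mu_a$ is the mirror image, since (A.5) holds for both signs of $t$.

Fix $a$ and $k$. Let $\underline y_C$ and $\overline y_C$ be the infimum and supremum of $n^{-1}\sum_{i\in C}Y_i(\mathbf d,\mathbf h)$ over all $(\mathbf d,\mathbf h)$ equal to $(a,t_k)$ on $C$. These numbers are nonrandom. If $I_C$ indicates that $C$ has label $(a,1,k)$, then

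$$\underline X=\sum_C\frac{I_C\,\underline y_C}{p_k}\ \le\ \hat M_{a,1,k}\ \le\ \sum_C\frac{I_C\,\overline y_C}{p_k}=\overline X .$$

Both bounds are sums of independent terms in $[0,|C|/(np_k)]$, and their means are limits of spliced averages. By (A.5) and $3\bar\epsilon/t_k=\eta_k$,

$$\mathbf E[\underline X]\ge M_a(0)-\eta_k,\qquad\mathbf E[\overline X]\le M_a(0)+G_a(2t_k)/t_k+\eta_k .$$

*Step 2: coverage.* Hoeffding's inequality for $\underline X$ gives

$$\mathbf P\big(\hat M_{a,1,k}+2\eta_k<M_a(0)\big)\le\exp\big(-2\eta_k^2p_k^2/H\big)=(\alpha/8)^{4^k}.$$

The sum over $k$ is at most $\alpha/4$. By a union bound over the four pairs $(a,\sigma)$, with probability at least $1-\alpha$ we have $\underline\mu_a\le M_a(0)\le\overline\mu_a$ for both $a$. On this event $\theta_n\in\mathcal I$.

*Step 3: length.* The variance of $\overline X$ is at most $H/p_k\le\eta_k^2$. Hence, for every $k$,

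$$\mathbf E\big[(\overline\mu_a-M_a(0))_+\big]\le G_a(2t_k)/t_k+4\eta_k . \tag{A.6}$$

Take any $t>0$ with $g(t)<\infty$, and set $b=(g(t)+\bar\epsilon)/t$. Then $\bar\epsilon/b\le t$, and convexity gives $G_a(s)\le b|s|$ for $|s|\le t$.

Let $k$ be the smallest index with $\eta_k\ge6b$. Then $2t_k\le\bar\epsilon/b\le t$ and $\eta_k\le\eta_0+24b$, so the right side of (A.6) is at most $98b+4\eta_0$. The length of $\mathcal I$ is at most

$$\sum_{a=0}^1\Big((\overline\mu_a-M_a(0))_++(M_a(0)-\underline\mu_a)_+\Big),$$

whose expectation is at most $392b+16\eta_0$. Taking the infimum over $t$ completes the proof. ∎

## References

[1] Afriat, S. N. (1967). The construction of utility functions from expenditure data. *Internat. Econom. Rev.* **8** 67–77.

[2] Aizenman, M. and Wehr, J. (1990). Rounding effects of quenched randomness on first-order phase transitions. *Comm. Math. Phys.* **130** 489–528.

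[3] Basse, G. W. and Airoldi, E. M. (2018). Limitations of design-based causal inference and A/B testing under arbitrary and network interference. *Sociol. Methodol.* **48** 136–151.

[4] Blume, L. E. (1993). The statistical mechanics of strategic interaction. *Games Econom. Behav.* **5** 387–424.

[5] Bollobás, B. and Leader, I. (1991). Edge-isoperimetric inequalities in the grid. *Combinatorica* **11** 299–314.

[6] Bright, I., Delarue, A. and Lobel, I. (2022). Reducing marketplace interference bias via shadow prices. arXiv:2205.02274.

[7] Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* **41** 722–750.

[8] Dario, P., Harel, M. and Peled, R. (2021). Quantitative disorder effects in low-dimensional spin systems. arXiv:2101.01711.

[9] Demaine, E. D., Emanuel, D., Fiat, A. and Immorlica, N. (2006). Correlation clustering in general weighted graphs. *Theoret. Comput. Sci.* **361** 172–187.

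[10] Fakcharoenphol, J. and Talwar, K. (2003). An improved decomposition theorem for graphs excluding a fixed minor. In *Proc. APPROX-RANDOM* 36–46.

[11] Faridani, S. and Leung, M. P. (2026). Designing spatial treatments. arXiv:2609.08335.

[12] Faridani, S. and Niehaus, P. (2026). Linear estimation of global average treatment effects. arXiv:2209.14181.

[13] Ghirlanda, S. and Guerra, F. (1998). General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity. *J. Phys. A* **31** 9149–9155.

[14] Kandiros, V., Harshaw, C. and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

[15] Kannan, R., Vempala, S. and Vetta, A. (2004). On clusterings: Good, bad and spectral. *J. ACM* **51** 497–515.

[16] Karrer, B. et al. (2021). Network experimentation at scale. In *Proc. KDD*.

[17] Karwa, V. and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.

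[18] Klein, P., Plotkin, S. A. and Rao, S. (1993). Excluded minors, network decomposition, and multicommodity flow. In *Proc. STOC* 682–690.

[19] Leung, M. P. (2022). Causal inference under approximate neighborhood interference. *Econometrica* **90** 267–293.

[20] Leung, M. P. (2022). Rate-optimal cluster-randomized designs for spatial interference. *Ann. Statist.* **50** 3064–3087.

[21] Leung, M. P. (2025). Cluster-randomized trials with cross-cluster interference. arXiv:2310.18836.

[22] Monderer, D. and Shapley, L. S. (1996). Potential games. *Games Econom. Behav.* **14** 124–143.

[23] Munro, E., Wager, S. and Xu, K. (2021). Treatment effects in market equilibrium. arXiv:2109.11647.

[24] Newman, M. E. J. and Girvan, M. (2004). Finding and evaluating community structure in networks. *Phys. Rev. E* **69** 026113.

[25] Tardos, É. and Vazirani, V. V. (1993). Improved bounds for the max-flow min-multicut ratio for planar and $K_{r,r}$-free graphs. *Inform. Process. Lett.* **47** 77–80.

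[26] Traag, V. A., Van Dooren, P. and Nesterov, Y. (2011). Narrow scope for resolution-limit-free community detection. *Phys. Rev. E* **84** 016114.

[27] Ugander, J., Karrer, B., Backstrom, L. and Kleinberg, J. (2013). Graph cluster randomization: Network exposure to multiple universes. In *Proc. KDD* 329–337.

[28] Viviano, D., Lei, L., Imbens, G., Karrer, B., Schrijvers, O. and Shi, L. (2023). Causal clustering: Design of cluster experiments under network interference. arXiv:2310.14983.

[29] Wager, S. and Xu, K. (2021). Experimenting in equilibrium. *Management Sci.* **67** 6694–6715.
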